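# Conditionally Optimal Exponential Bases for Verifying Multi-Layered Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-layered assignment problem, every agent ranks the items once per criterion, and an assignment is rejected if some group of agents can trade profitably in too many layers. Steindl and Zehavi gave $O^*(2^n)$-time algorithms that verify three such notions of optimality, where $n$ is the number of allocated items, and asked whether the base 2 can be lowered. We characterize the best base when the number of layers is part of the input, assuming that Max-SAT with $N$ variables and unbounded clause width has no $O^*((2-\varepsilon)^N)$-time algorithm.

For optimality and upper-bounded optimality with preference lists of length at most $d\ge3$, the best base is an extremal constant $\gamma_d=2-2^{1-d}-O(d4^{-d})$, and $\gamma_3$ is the golden ratio. For $d=3$ the assumption is also necessary: the golden ratio can be beaten *if and only if* such a Max-SAT algorithm exists. This equivalence rests on a stability theorem for digraphs of out-degree two. For subset optimality, the same assumption makes the base 2 optimal already for $d=3$.

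## 1 Introduction

An assignment of items to agents is not Pareto optimal if some agents can all gain by passing their items along a cycle. Steindl and Zehavi [17] studied this condition when each agent has $\ell$ preference lists, called *layers*, of length at most $d$. They introduced three verification problems. Verify-OA asks whether every group of exactly $k$ agents has $\alpha$ layers in which it forms no trading cycle. Verify-UOA asks the same for groups of at most $k$ agents. Verify-SOA asks whether every group of $k$ agents has $\alpha$ layers in which no trading cycle contains it.

They solved all three problems in time $O^*(2^n)$, where $n$ is the number of allocated items. Their first open question is whether $O^*((2-\varepsilon)^n)$ is achievable. Their coNP-hardness proof starts from directed Hamiltonicity, for which Koana, Kumabe and Nederlof [10] have since given a subexponential algorithm. Thus, an exponential obstacle has to come from the choice of the group, rather than from testing a given group.

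The choice of hypothesis needs care, because refutations of ETH, and hence of its bounded-width strong form, were announced in 2026 (see [11,12]). The hypothesis that CNF-SAT of *unbounded* width has no $O^*((2-\varepsilon)^N)$-time algorithm remains open [11, Section 1.2]. We use the corresponding hypothesis for Max-SAT, which it implies. For our main lower bound, we prove that no weaker hypothesis would suffice.

**Our Contributions.** Let $\varphi=(1+\sqrt5)/2$. Table 1 summarizes the results. Under the Max-SAT hypothesis, they answer the question above negatively for all three problems. They also show how much short lists help.

| Problem | Restriction | Achievable time | Excluded time |
|---|---|---|---|
| OA, UOA | $d=3$ | $O^*(\varphi^n)$ (T. 1, 2) | $O^*((\varphi-\varepsilon)^n)$ (Cor. 1) |
| OA, UOA | fixed $d\ge3$ | $O^*(\gamma_d^n)$ (T. 2) | $O^*((\gamma_d-\varepsilon)^n)$ (T. 4) |
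| OA, UOA | none | $O^*(2^n)$ [17] | $O^*((2-\varepsilon)^n)$ (Cor. 2) |
| SOA | $d=3$ | $O^*(2^n)$ [17] | $O^*((2-\varepsilon)^n)$ (T. 5) |
| OA, UOA | fixed $d\ge3$ | $O^*((d-1)^k)$ (T. 2) | $O^*((d-1-\varepsilon)^k)$ (T. 4) |

*Table 1. The upper bounds are unconditional. The lower bounds assume the Max-SAT hypothesis, and they hold with $\alpha=1$ under the CNF-SAT hypothesis. The number of layers is unbounded.*

**Counting Trading Groups.** The constant $\gamma_d$ is the growth rate of the largest number of vertex sets of paths in a digraph of out-degree at most $d-1$. We prove that $\gamma_3=\varphi$, and we determine $2-\gamma_d$ asymptotically. We also prove a stability statement: a digraph of out-degree two with nearly $\varphi^n$ cycle sets is close to the digraph with arcs $i\to i+1$ and $i\to i+2$.

**Equivalence with Max-SAT.** For $d=3$, stability lets us treat each layer in one of two ways. Either its trading groups are few enough to list, or the layer is so rigid that, outside a small family of groups, a shallow decision tree recognizes them. This gives a reduction *to* Max-SAT with about $n\log_2\varphi$ variables.

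**Hardness.** In the opposite direction, we encode truth assignments by the paths of an extremal digraph. All clauses are checked at out-degree two by a shared pool of logarithmically many agents. Two short further reductions address the XP algorithm and the second open question of [17].

**Related Work.** Björklund et al. [2] sped up the Bellman–Held–Karp algorithm [1,9] on bounded-degree graphs by counting the subsets it can reach, and Theorem 2 uses their principle. Gruber [8] carried it over to bounded out-degree, obtaining the base $1.913$ for out-degree two. Brégman's inequality [4] bounds the number of cycles in that case by $6^{n/3}<1.818^n$. Fibonacci digraphs are known to maximize path counts among *acyclic* digraphs [7,14], whereas our upper bounds concern all digraphs. Bredereck et al. [3] proved W[1]-hardness of a related multi-layer path problem. Our reductions use Schuler's width reduction [16], which was applied to Max-SAT in [15], and the block encoding of Cygan et al. [5] for Hitting Set.

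## 2 Preliminaries

Logarithms are binary, and algorithms are deterministic. The $O^*$-notation hides a polynomial in the input size, whose degree may depend on fixed constants such as $\varepsilon$. Digraphs have no loops or parallel arcs. Paths and cycles are directed and simple. A *cycle set* is the vertex set of a cycle.

### 2.1 Verification Problems

An instance consists of agents, items, $\ell$ preference profiles, an assignment $p$, and integers $k\ge1$ and $1\le\alpha\le\ell$. As in [17], the assignment is legal: an allocated item appears in its owner's lists. The three problems include a condition on unallocated items ("self loops"). It can be checked in polynomial time, after which unmatched agents and items can be deleted [17, Theorem 1]. We assume that this has been done, leaving a set $V$ of $n$ agents.

Layer $i$ defines a digraph $G_i$ on $V$, with an arc $a\to a'$ if $a$ prefers $p(a')$ to $p(a)$ in that layer. Its out-degrees are at most $d-1$. Conversely, any digraphs with this degree bound arise from an instance with $n$ agents and $n$ items: each agent lists the items of its out-neighbors, and then its own.

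The assignment fails to be optimal exactly when there is a *witness* $K\subseteq V$, defined as follows.

- **Verify-OA:** $|K|=k$, and $K$ is a cycle set in all but at most $\alpha-1$ layers.
- **Verify-UOA:** the same, with $|K|\le k$.
- **Verify-SOA:** $|K|=k$, and $K$ is contained in a cycle set in all but at most $\alpha-1$ layers.

### 2.2 Satisfiability

An instance of Max-SAT is a multiset of $M$ clauses of arbitrary width over $N$ variables, together with a *budget* $\tau\le M$. It asks whether some truth assignment falsifies at most $\tau$ clauses. CNF-SAT is the case $\tau=0$.

The *Max-SAT hypothesis* states that there is no $\varepsilon>0$ for which Max-SAT is solvable in time $O^*((2-\varepsilon)^N)$. The *CNF-SAT hypothesis* is the same statement for CNF-SAT.

## 3 Properties of Cycle Sets

A *$d$-gadget* is a digraph of out-degree at most $d-1$ with a vertex $s$ that has no incoming arcs, and a vertex $t\ne s$ that has no outgoing arcs. The other vertices are *inner*. A *trace* is the set of inner vertices of an $s$–$t$ path. Let $f_d(r)$ be the largest number of traces of a $d$-gadget with $r$ inner vertices.

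Concatenating gadgets gives $f_d(r+r'+1)\ge f_d(r)f_d(r')$. By Fekete's lemma, we may define
$$\gamma_d=\lim_{r\to\infty}f_d(r)^{1/(r+1)}=\sup_r f_d(r)^{1/(r+1)}.$$
Let $\varphi_\Delta$ be the positive root of $x^\Delta=x^{\Delta-1}+\dots+x+1$, so that $\varphi_2=\varphi$.

**Theorem 1.** *We have $\gamma_3=\varphi$. For every $d\ge3$, we have $\varphi_{d-1}\le\gamma_d\le2-2^{1-d}$. In particular, $\gamma_d=2-2^{1-d}-O(d4^{-d})$.*

The proof uses two lemmas. We write $N^+(v)$ for the set of out-neighbors of $v$.

**Lemma 1.** *A digraph has at most $\prod_v\bigl(2-2^{-|N^+(v)|}\bigr)$ cycle sets.*

*Proof.* Number the vertices $v_1,\dots,v_n$. Let $\mathcal F_i$ consist of the vertex sets $S$ that admit an injection $\pi:S\cap\{v_1,\dots,v_i\}\to S$ with $\pi(v)\in N^+(v)$ for all $v$. Then $|\mathcal F_0|=2^n$, the families decrease, and $\mathcal F_n$ contains all cycle sets.

Fix $i$, and let $\Delta=|N^+(v_i)|$. Group the vertex sets into classes of size $2^{\Delta+1}$ according to their part outside $\{v_i\}\cup N^+(v_i)$. Consider a class that meets $\mathcal F_{i-1}$. Adding $v_i$ preserves membership in $\mathcal F_{i-1}$. Hence we can choose an inclusion-minimal set $S$ among the members of the class that lie in $\mathcal F_{i-1}$ and contain $v_i$.

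If $S$ belonged to $\mathcal F_i$ through an injection $\pi$, then $S\setminus\{\pi(v_i)\}$ would be a smaller such set, because no earlier vertex is mapped to $\pi(v_i)$. So each class meeting $\mathcal F_{i-1}$ loses a member. It follows that $|\mathcal F_i|\le(1-2^{-\Delta-1})|\mathcal F_{i-1}|$. Multiplying over $i$ proves the lemma. ∎

In an ordering $x_1,\dots,x_n$ of the vertices, call $x_i$ *regular* if $i\le n-2$ and $N^+(x_i)=\{x_{i+1},x_{i+2}\}$. Otherwise, call it *defective*.

**Lemma 2 (Stability).** *Let $G$ have $n$ vertices and out-degree at most two.*

1. *At most $7n\varphi^n$ paths start at any given vertex.*
2. *Given an integer $1\le b\le n$, in time $O^*(0.99^b\varphi^n)$ we can either list all cycle sets of $G$, or find an ordering with at most $8b$ defective vertices.*

*Proof.* Fix a start vertex. We build a tree whose nodes are paths from this vertex, rooted at the one-vertex path.

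For a path $P$ with last vertex $s$, obtain $H_P$ from $G$ as follows. Delete the other vertices of $P$ and the arcs entering $s$, and keep only the part reachable from $s$. If $Q$ extends $P$, then $H_Q\subseteq H_P$. Within $H_P$, an out-neighbor of $s$ is *live* if it has an outgoing arc, and *private* if $s$ is its only in-neighbor.

The following rules, all read in $H_P$, give the children of $P$ and a *charge* for each child.

- **R1.** There is at most one live out-neighbor. If there is one, say $u$, the child is $Pu$, with charge 1. Otherwise, there is no child.

In the remaining rules there are two live out-neighbors $u,v$.

- **R2.** Both or neither are private. The children are $Pu,Pv$, with charges $3,3$.

In the last three rules, $u$ is private and $v$ is not.

- **R3.** The vertex $u$ has a single out-neighbor $w$. The children are $Puw,Pv$, with charges $3,3$.
- **R4.** The vertex $u$ has two out-neighbors, and $v$ has an in-neighbor outside $\{s,u\}$. The children are $Pu,Pv$, with charges $2,5$.
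- **R5.** The vertex $u$ has two out-neighbors, and the in-neighbors of $v$ are exactly $s,u$. The children are $Pu,Pv$, with charges $2,4$.

Call $P$ *good* if R5 applies to both $P$ and $Pu$, and *bad* otherwise. We make one modification. If R5 applies to $P$ but not to $Pu$, we replace the child $Pu$ by the children that R1–R4 give to $Pu$, and add 2 to their charges. All charges are then at most 7.

Under each of R1–R5, a path that extends $P$ by at least two vertices begins with one of the listed children. After the modification, every path from the start vertex is therefore a node followed by at most two vertices. So each node accounts for at most seven paths.

Let $\mathrm{ch}(P)$ be the total charge from the root to $P$. Let $\mathrm{bad}(P)$ be the number of bad proper ancestors of $P$.

**Claim 1.** *Every node satisfies $\mathrm{ch}(P)\le2n$. Moreover,*
$$\sum_P\varphi^{-\mathrm{ch}(P)/2}\,0.99^{-\mathrm{bad}(P)}\le n.$$

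*Proof.* Moving from $s$ to $x$ removes from $H_P$ all arcs leaving $s$ and all other arcs entering $x$. If the other out-neighbor of $s$ is private, the move also removes the arcs leaving that vertex. In R3, the move to $Puw$ removes $u\to w$ as well. In each rule, the charge is thus at most the number of arcs removed. Since $G$ has at most $2n$ arcs, the first assertion follows.

Consider the sum of $\varphi^{-\text{charge}/2}$ over the children of a node. At a good node it is $\varphi^{-1}+\varphi^{-2}=1$. Under R1–R4 it is at most
$$\max\{\varphi^{-1/2},\ 2\varphi^{-3/2},\ \varphi^{-1}+\varphi^{-5/2}\}<0.98.$$
At a modified node it is less than $0.98\varphi^{-1}+\varphi^{-2}<0.99$. Hence each level of the tree contributes at most 1 to the sum in the claim, and there are at most $n$ levels. ∎

Every summand is at least $\varphi^{-n}$. So the tree has at most $n\varphi^n$ nodes, which proves part 1.

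Call a node *rich* if $\mathrm{ch}(P)>2n-b$ and $\mathrm{bad}(P)<b$. Any other node contributes at least $0.99^{-b}\varphi^{-n}$, so there are at most $n\,0.99^b\varphi^n$ such nodes. We explore the trees of all start vertices, and stop at the first rich node. If there is none, we obtain all paths, and hence all cycle sets. The next claim handles the other outcome.

**Claim 2.** *A rich node yields, in polynomial time, an ordering with at most $8b$ defective vertices.*

*Proof.* Let $P_0,\dots,P_h$ be the branch from the root to the rich node. Write down the vertices of $P_h$ in order. Whenever the branch goes from a good node $P$ to its child $Pv$, insert the private vertex $u$ just before $v$. This creates no repetition, since $u$ lies in $H_P$ but not in $H_{Pv}$. Append the unused vertices arbitrarily. In this ordering, the last vertex of each good $P_i$ with $i<h$ is immediately followed by its private out-neighbor.

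Suppose that $P=P_i$ and $P_{i+1}$ are good, and that $i+1<h$. In $G$ we have $N^+(s)=\{u,v\}$, and $N^+(u)=\{v,w\}$ for some $w$. In $H_{Pu}$ the vertex $v$ is private. Since R5 applies to $Pu$, the in-neighbors of $w$ in $H_{Pu}$ are exactly $u,v$. There are two cases.

- If $P_{i+1}=Pu$, then $s,u,v$ are consecutive in the ordering. Thus $s$ is regular.
- If $P_{i+1}=Pv$, then $H_{Pv}=H_{Puv}\subseteq H_{Pu}$, because $u$ is not in $H_{Pv}$. Hence $w$ is the private out-neighbor of $v$ in $H_{Pv}$. So $s,u,v,w$ are consecutive, and both $s$ and $u$ are regular.

Each such step supplies half as many regular vertices as its charge, and different steps supply different vertices. There are fewer than $2b$ other steps, with total charge at most $14b$. The number of regular vertices is therefore at least $(2n-15b)/2\ge n-8b$. ∎

This completes the proof of Lemma 2. ∎

*Proof of Theorem 1.* Take the vertices $0,\dots,r+1$, with an arc $i\to j$ whenever $1\le j-i\le d-1$. The traces correspond to the compositions of $r+1$ into parts of size at most $d-1$. There are $\Theta(\varphi_{d-1}^{\,r})$ of these, so $\gamma_d\ge\varphi_{d-1}$.

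Adding the arc $t\to s$ to a gadget turns distinct traces into distinct cycle sets. Hence Lemma 1 gives $f_d(r)\le(2-2^{1-d})^{r+2}$. Lemma 2 gives $f_3(r)\le7(r+2)\varphi^{r+2}$. Both upper bounds follow.

Finally, the defining equation yields $2-\varphi_\Delta=\varphi_\Delta^{-\Delta}\le\varphi^{-\Delta}$. Substituting this estimate into $\varphi_\Delta^{-\Delta}$ gives $2-\varphi_\Delta=O(2^{-\Delta})$. Substituting again gives $2-\varphi_\Delta=2^{-\Delta}+O(\Delta4^{-\Delta})$. ∎

**Digraphs with few defective vertices.** Cut an ordering after every defective vertex, and before every out-neighbor of a defective vertex. Call the pieces *strips*. With $D$ defective vertices there are at most $3D$ strips. Each strip $(y_1,\dots,y_L)$ is a path, and its out- and in-neighborhoods satisfy
$$N^+(y_i)=\{y_{i+1},y_{i+2}\}\quad(i\le L-2),\qquad N^-(y_i)=\{y_{i-2},y_{i-1}\}\quad(i\ge3).\tag{1}$$

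A *link* is a pair of consecutive vertices of a strip. A set $K$ is *consistent* if, for every strip, it either avoids the strip or meets all its links. The *signature* of $K$ records, for every strip:

- which of the first two and last two vertices belong to $K$;
- the length of the longest prefix contained in $K$.

The *frozen* vertices of a consistent set are those in these prefixes and those in the strips it avoids. The signature determines the frozen vertices, and which of them belong to the set. With at most $\sigma$ strips, there are at most $16^\sigma\binom{n+\sigma}{\sigma}$ signatures.

**Lemma 3.** *Let $G$ have out-degree at most two and be partitioned into at most $\sigma$ strips. Every cycle set is consistent. Whether a consistent set is a cycle set depends only on its signature. A table of the answers can be computed in time $O^*\bigl(128^\sigma\binom{n+\sigma}{\sigma}\bigr)$.*

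*Proof.* Let $C$ be a cycle with vertex set $K$, and fix a strip. If $K$ misses $y_i$ and $y_{i+1}$, then by (1) it also misses $y_{i-1}$ and $y_{i+2}$, when they exist. By induction it avoids the strip. Thus $K$ is consistent.

Say that $C$ *jumps at $i$* if it uses $y_i\to y_{i+2}$ although $y_{i+1}\in K$. In that case, (1) forces the successor of $y_{i+1}$ to be $y_{i+3}$ if $i+3\le L$. It also forces the predecessor of $y_{i+1}$ to be $y_{i-1}$ if $i\ge2$. So either $C$ jumps at every $i\le L-2$, or it jumps nowhere in the strip.

Let $L\ge3$. In the first case, $K$ contains the strip. In the second, $C$ visits the vertices of $K$ in the strip consecutively and in order. Indeed, each $y_i\in K$ with $i\le L-2$ is followed by the next vertex of $K$ in the strip. If $y_{L-1},y_L\in K$, then the predecessor of $y_L$ is $y_{L-1}$, since $y_{L-2}$ would give a jump.

Now let $K'$ be consistent, with the same signature as $K$. Consider a strip on which they differ. It has at least five vertices, and neither set contains it or avoids it. Within the strip, the two sets have the same first vertex and the same last vertex. Listed in order, the vertices of $K'$ in the strip form a path. Substituting this path into $C$, in each such strip, gives a cycle on $K'$.

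For the table, build a representative of each signature. In a strip whose first two vertices (or only vertex) are marked absent, take nothing. In any other strip, take every vertex that the signature does not exclude. If some consistent set has this signature, then the representative is consistent and has it too.

A cycle on the representative is determined by the following choices for each strip: whether it jumps, and the successors of the last two vertices. So there are at most $8^\sigma$ candidates to check. ∎

## 4 Algorithms

The algorithms in this section use exponential space.

**Theorem 2.** *For every fixed $d\ge3$, Verify-OA and Verify-UOA are solvable in time $O^*(\gamma_d^n)$, and in time $O^*((d-1)^k)$.*

*Proof.* In each layer, generate the triples $(s,t,X)$ such that $X$ is the vertex set of an $s$–$t$ path and $|X|\le k$. Do so by increasing $|X|$, extending along one arc at a time and discarding duplicates with a trie. For $s\ne t$, there are at most $f_d(n-2)\le\gamma_d^n$ such sets $X$. The total number of triples is also at most the number of paths with at most $k$ vertices, which is at most $n(d-1)^k$.

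The cycle sets of size at most $k$ are the sets $X$ in the triples for which $t\to s$ is an arc. A second trie counts the layers in which each of them occurs. ∎

The second bound is a slight sharpening of the cycle enumeration in [17]. We now show that a faster Max-SAT algorithm would improve the first bound for $d=3$.

**Theorem 3.** *If the Max-SAT hypothesis fails, then for some $\varepsilon>0$, Verify-OA and Verify-UOA with $d=3$ are solvable in time $O^*((\varphi-\varepsilon)^n)$. If the CNF-SAT hypothesis fails, the same holds for instances with $\alpha=1$.*

*Proof.* Suppose that Max-SAT is solvable in time $O(2^{(1-\eta)N}(N+M)^c)$, where $0<\eta<1$ and $c\ge1$. We will choose a large integer $r$, then a small $\beta>0$, and then a much smaller $\delta>0$. Put $b=\lceil\delta n\rceil$ and $\sigma=24b$. Solving bounded $n$ by brute force, we may assume that $\sigma\le\min\{\beta n/10,\,n/r\}$.

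Call a quantity *negligible* if it is $O^*(2^{h(\delta)n})$ for a function $h$ with $h(\delta)\to0$ as $\delta\to0$. For example, $2^{O(\sigma)}\binom{n+\sigma}{\sigma}$ is negligible.

**Step 1: Preprocessing.** Apply Lemma 2 to every layer. If it lists the cycle sets, store them in a trie and call the layer *listed*. Otherwise, the layer has at most $\sigma$ strips. Call it *rigid*, and compute its table by Lemma 3. Let $E_i$ be the set of links of a rigid layer $i$.

This step takes time $O^*(0.99^{\delta n}\varphi^n)$, plus a negligible term. Afterwards, we can test in polynomial time whether a given set is a witness.

**Step 2: Exceptional sets.** We test all sets of the following three kinds, which we call *exceptional*.

*(E1) Cycle sets of listed layers.* Testing these takes time $O^*(0.99^{\delta n}\varphi^n)$.

*(E2) Sets that are consistent in some rigid layer and have at least $\beta n$ frozen vertices there.* At most $\varphi^{L+1}$ binary strings of length $L$ have no two consecutive zeros. Apply this to the unfrozen part of each strip. For each relevant signature, we get at most $\varphi^{n-\beta n+\sigma}$ candidates.

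*(E3) Sets outside (E2) that are consistent in two rigid layers $i,j$ with $|E_i\setminus E_j|\ge5\beta n$.* For such a set $K$, guess the union $Z$ of the strips of $i$ and $j$ that $K$ avoids. There are at most $4^\sigma$ choices, and $|Z|<2\beta n$.

Let $\Gamma$ be the undirected graph induced on $V\setminus Z$ by $E_i\cup E_j$. It has maximum degree at most four, and $V\setminus(K\cup Z)$ is independent in it. With only the edges from $E_j$, it would have at most $\varphi^{n+\sigma}$ independent sets. It has at least $5\beta n-2|Z|\ge\beta n$ further edges.

Adding a new edge $xy$ to a graph of maximum degree at most four destroys at least a $2^{-10}$ fraction of its independent sets. To see this, map each independent set to the one obtained by deleting all neighbors of $x,y$ and inserting $x,y$. The map is at most $2^{10}$-to-one, and all its images are destroyed. Hence $\Gamma$ has at most $(1-2^{-10})^{\beta n}\varphi^{n+\sigma}$ independent sets. Backtracking lists them in polynomial time per set.

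Altogether, (E2) and (E3) take time $(1-2^{-10})^{\beta n}\varphi^n$ times a negligible factor.

**Step 3: The remaining sets.** Since $\alpha\le\ell$, a witness is a cycle set in some layer. If it is not exceptional, that layer is rigid. We try each rigid layer $j$ in turn.

**Claim 3.** *For each layer $i$, we can construct a decision tree $T_i$ that makes at most $12\beta n$ membership queries and has the following property for every $K$ consistent in layer $j$. If $T_i$ accepts $K$, then $K$ is a cycle set of $G_i$. If $K$ is not exceptional, the converse holds too.*

*Proof.* If $i$ is listed, or $|E_i\setminus E_j|\ge5\beta n$, the tree rejects immediately. This is correct by (E1)–(E3).

Otherwise, it queries the first two and last two vertices of all strips of $i$ and $j$, and the endpoints of all links in $E_i\setminus E_j$. The set $K$ misses a link of $E_j$ exactly when it avoids the strip of $j$ containing that link, and this is now known. So the tree knows which links of $E_i$ are missed. It rejects if $K$ is inconsistent in layer $i$.

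Next, it scans each strip of $i$ from the beginning, up to the first vertex outside $K$. It rejects as soon as the scans have found at least $\beta n$ members of $K$, since $K$ is then in (E2). If the scans finish, the signature is known, and the tree answers from the table. The number of queries is at most $11\beta n+9\sigma+1\le12\beta n$. Leaves that no set consistent in $j$ reaches may be labeled arbitrarily. ∎

Cut the strips of $j$ into $g\le n/r+\sigma\le2n/r$ *blocks* of at most $r$ consecutive vertices. Sets consistent in $j$ have at most $\varphi^{L+1}+1\le4\varphi^L$ different intersections with a block of length $L$. Give the block $\lceil\log(4\varphi^L)\rceil\le r+3$ Boolean variables, and map their assignments onto these intersections. Every truth assignment now describes a set $K$, and every set consistent in $j$ is described. The number of variables is
$$N\le n\log\varphi+3g.$$
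Guess the size of $K$ in each block, with total exactly $k$ for Verify-OA, or at most $k$ for Verify-UOA. There are at most $(r+1)^g$ guesses.

To *forbid* a condition that depends on certain blocks, add one clause for each assignment of their variables that meets the condition, namely the clause falsified by just that assignment. Exactly one of these clauses is false when the condition holds, and none is false otherwise. For a condition that depends on no block and always holds, this is the empty clause. We forbid the following.

1. For each block, that its guessed size is violated. These clauses are repeated $\alpha$ times.
2. For each link of $j$ and each vertex of the same strip, that $K$ misses the link and contains the vertex. These clauses are also repeated $\alpha$ times.
3. For each rejecting leaf of each $T_i$, that $K$ reaches this leaf.

Set the budget to $\alpha-1$. A solution describes a set of the guessed size that is consistent in $j$ and is rejected by at most $\alpha-1$ trees. By Claim 3, this set is a witness. Conversely, a non-exceptional witness gives a solution for some $j$ and some guess.

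The formula has $O^*(2^{12(r+4)\beta n})$ clauses. Thus, Step 3 takes time
$$O^*\!\left((r+1)^{2n/r}\cdot2^{6n/r}\cdot2^{12c(r+4)\beta n}\cdot\varphi^{(1-\eta)n}\right).$$
Choose $r$ so that the product of the first two factors is at most $\varphi^{\eta n/4}$. Choose $\beta$ so that the third is at most $\varphi^{\eta n/4}$. Finally, choose $\delta$ small enough for the assumption on $\sigma$, and so that all negligible quantities are $O^*((1-2^{-10})^{-\beta n/2})$. Every step then has a base smaller than $\varphi$.

If $\alpha=1$, the budget is zero, so a CNF-SAT algorithm suffices. ∎

## 5 Non-Existence of Faster Algorithms

Throughout this section we assume $M\ge2$. For a constant $\beta>0$, let $W=\lceil\log(M+1)/\beta\rceil$. We include the proofs of the next two lemmas because we need these particular forms.

**Lemma 4 (after [15,16]).** *In time $O^*(2^{\beta N})$, a Max-SAT instance can be reduced to a disjunction of at most $2^{\beta N}$ instances on the same variables. Each has at most $M$ clauses, all nonempty and of width at most $W$, and its budget is at most the original one.*

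*Proof.* Remove tautologies and repeated literals, and proceed recursively. Output the current formula, with every clause of width above $W$ cut to its first $W$ literals. Then, for each such long clause, set its first $W$ literals to false in the uncut formula, simplify, and recurse. The depth is at most $N/W$, so there are at most $(M+1)^{N/W}\le2^{\beta N}$ outputs.

Neither operation lowers the minimum number of false clauses. An optimal assignment either loses nothing by the cutting, or agrees with one of the branches. Finally, delete the empty clauses of each output and lower its budget accordingly. Discard it if the budget becomes negative. ∎

**Lemma 5 (after [5]).** *Fix an integer $\kappa\ge1$ and a family $\mathcal C$ of at least $2^\kappa$ subsets of $\{1,\dots,r\}$, each of size $q$. Consider an output of Lemma 4 with budget $\tau$. Let $B$ be the union of $g=\lceil N/\kappa\rceil$ disjoint copies $B_1,\dots,B_g$ of $\{1,\dots,r\}$, called blocks. In time polynomial in $N+M$, we can construct a multiset $\mathcal S$ of subsets of $B$ such that:*

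1. *Each member has at least $r-q\ge1$ elements and meets at most $W$ blocks. Each block contains at least $\tau+1$ members.*
2. *For a Yes-instance, some $X\subseteq B$ with $X\cap B_i\in\mathcal C$ for all $i$ misses at most $\tau$ members.*
3. *If some $X\subseteq B$ with $|X|\le gq$ misses at most $\tau$ members, then the instance is a Yes-instance.*

*Proof.* Since $|\mathcal C|\ge2$, we have $1\le q<r$. Split the variables into $g$ groups of size at most $\kappa$. Map the $q$-subsets of $B_i$ to truth assignments of group $i$, so that $\mathcal C$ already covers all assignments.

Put every $(r-q+1)$-subset of every block into $\mathcal S$, with multiplicity $\tau+1$. Next, consider a clause, and let $J$ index the groups it touches. For every choice of $q$-subsets $Y_i\subseteq B_i$, $i\in J$, whose assignments falsify the clause, add $\bigcup_{i\in J}(B_i\setminus Y_i)$. Over all clauses, this adds at most $M2^{rW}=M^{O(1)}$ sets. Property 1 holds.

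A set meets all members of the first kind exactly when it has at least $q$ elements in each block. So a set $X$ as in Property 3 has exactly $q$ elements in each block. Any set with exactly $q$ elements per block misses $\bigcup_{i\in J}(B_i\setminus Y_i)$ if and only if it coincides with $Y_i$ on $B_i$ for all $i\in J$. The number of members it misses therefore equals the number of clauses its assignment falsifies. Properties 2 and 3 follow. ∎

**Theorem 4.** *Assume the Max-SAT hypothesis, and fix $d\ge3$. Then neither Verify-OA nor Verify-UOA is solvable in time $O^*(c^n)$ with $c<\gamma_d$, or in time $O^*(c^k)$ with $c<d-1$. Under the CNF-SAT hypothesis, this holds even for $\alpha=1$.*

*Proof.* Fix a $d$-gadget $H$ with $r$ inner vertices, and a family $\mathcal C$ of at least $2^\kappa\ge2$ of its traces, all of size $q$. We choose them at the end. Apply Lemma 4, and apply Lemma 5 to each output.

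The agents are the elements of $B$ and a set $R$, which consists of $z_0,\dots,z_g$ and $2rW$ *helpers*. Set $k=gq+|R|$ and $\alpha=\tau+1$.

The digraph $G_0$ contains, for each $i$, a copy of $H$ from $z_{i-1}$ to $z_i$ with inner vertices $B_i$. It also contains a return path from $z_g$ through all helpers to $z_0$. We create $\tau+1$ layers equal to $G_0$.

For each $S\in\mathcal S$, we create one more layer $G_S$ by modifying $G_0$. For every block $B_i$ that meets $S$, replace the arcs of its copy of $H$ by the single arc $z_{i-1}\to z_i$. Let $x_1,\dots,x_e$ be the agents of these blocks, so that $2\le e\le rW$. Delete the arcs of the return path. Put $a_1=z_g$, name $2e$ of the helpers $a_2,\dots,a_{e+1},h_1,\dots,h_e$, and put $h_{e+1}=h_1$. For $j=1,\dots,e$, add the following arcs:

- $a_j\to a_{j+1}$ and $a_j\to x_j$;
- $x_j\to a_{j+1}$, and also $x_j\to h_{j+1}$ if $x_j\in S$;
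- $h_j\to h_{j+1}$ and $h_j\to a_{j+1}$.

Finally, add a path from $a_{e+1}$ through the remaining helpers to $z_0$. All out-degrees are at most $d-1$.

**Claim 4.** *A cycle set of $G_S$ that contains $R$ meets $S$. Conversely, if $X\subseteq B$ meets $S$, and $X\cap B_i\in\mathcal C$ for all $i$, then $R\cup X$ is a cycle set of $G_S$.*

*Proof.* A cycle containing $R$ must enter $\{h_1,\dots,h_e\}$ from outside. Every arc that does so starts in $S$.

For the converse, choose $x_j\in X\cap S$. Travel from $z_0$ to $z_g$, following the trace $X\cap B_i$ in each remaining copy of $H$. Continue along $a_1,\dots,a_{e+1}$. For each $i\ne j$ with $x_i\in X$, take the detour $a_i\to x_i\to a_{i+1}$. At index $j$, take
$$a_j\to x_j\to h_{j+1}\to\dots\to h_j\to a_{j+1},$$
which visits all of $h_1,\dots,h_e$. Then return to $z_0$ through the remaining helpers. ∎

We show, for both problems, that an output of Lemma 4 is a Yes-instance if and only if the constructed instance has a witness.

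$\Rightarrow$: Take $X$ from Property 2 of Lemma 5. The set $R\cup X$ has size $k$ and is a cycle set of $G_0$. By Claim 4, it fails to be a cycle set in at most $\tau$ layers.

$\Leftarrow$: Let $K$ be a witness, so $|K|\le k$. It is a cycle set of $G_0$, which occurs $\tau+1$ times. Hence $K$ either lies within one block or contains $R$. The first case is impossible, because $B_i$ spans no arc in the at least $\tau+1$ layers $G_S$ with $S\subseteq B_i$. So $K=R\cup X$ with $X\subseteq B$ and $|X|\le gq$. By Claim 4, $X$ misses at most $\tau$ members of $\mathcal S$, and Property 3 applies.

Each constructed instance has polynomial size, and
$$n=\frac{r+1}{\kappa}N+O(\log M),\qquad k=\frac{q+1}{\kappa}N+O(\log M).$$
We may assume that $c>1$.

**The parameter $n$.** Let $H$ have $f_d(r)$ traces, and let $\mathcal C$ consist of those of the most frequent size. We can take $\kappa=\lfloor\log(f_d(r)/(r+1))\rfloor$, so that $\kappa/(r+1)\to\log\gamma_d$. An $O^*(c^n)$-time algorithm would solve Max-SAT in time
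$$O^*\!\left(2^{(\beta+(r+1)(\log c)/\kappa)N}\right).$$
If $c<\gamma_d$, the coefficient of $N$ is below 1 for large $r$ and small $\beta$.

**The parameter $k$.** Let $H$ consist of $s$, then $q$ levels of $d-1$ vertices each, and then $t$, with all arcs from each level to the next. It has $(d-1)^q$ traces, all of size $q$. Take $\kappa=\lfloor q\log(d-1)\rfloor$. For an $O^*(c^k)$-time algorithm, the coefficient of $N$ becomes $\beta+(q+1)(\log c)/\kappa$. If $c<d-1$, it is below 1 for large $q$ and small $\beta$.

Starting from CNF-SAT, we have $\tau=0$, and so $\alpha=1$. ∎

Theorems 1, 3 and 4 give our main equivalence.

**Corollary 1.** *Verify-OA with $d=3$ is solvable in time $O^*((\varphi-\varepsilon)^n)$ for some $\varepsilon>0$ if and only if the Max-SAT hypothesis fails. Its restriction to $\alpha=1$ is so solvable if and only if the CNF-SAT hypothesis fails. Both statements also hold for Verify-UOA.*

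Since $\gamma_d\to2$, we also obtain the following.

**Corollary 2.** *Under the Max-SAT hypothesis, neither Verify-OA nor Verify-UOA with unrestricted lists is solvable in time $O^*((2-\varepsilon)^n)$ for any $\varepsilon>0$.*

For subset optimality, short lists do not lower the base.

**Theorem 5.** *Under the Max-SAT hypothesis, Verify-SOA with $d=3$ is not solvable in time $O^*(c^n)$ for any $c<2$. Under the CNF-SAT hypothesis, this holds even for $\alpha=1$.*

*Proof.* Let $r\ge4$ be even and $q=r/2$. Let $\mathcal C$ contain all $q$-subsets, and let $\kappa=\lfloor\log\binom rq\rfloor$. Apply Lemmas 4 and 5. The agents are the elements of $B$ and helpers $h_1,\dots,h_{rW}$. Set $k=gq$ and $\alpha=\tau+1$.

Create $\tau+1$ layers whose arcs form a single cycle on $B$. They force every witness to lie in $B$. For each $S=\{x_1,\dots,x_e\}\in\mathcal S$, where $2\le e\le rW$, create a layer with the arcs
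$$h_j\to x_j\to h_{j+1},\qquad h_j\to x_{j+1}\to h_{j+1}\qquad(1\le j<e),$$
and a path from $h_e$ through $B\setminus S$ to $h_1$. All out-degrees are at most two.

The $e$ agents of $S$ have only $e-1$ in-neighbors altogether, so no cycle contains $S$. On the other hand, each $B\setminus\{x_i\}$ is contained in a cycle: between $h_j$ and $h_{j+1}$, visit $x_j$ if $j<i$, and $x_{j+1}$ otherwise. So a set $K\subseteq B$ is contained in a cycle of this layer exactly when $B\setminus K$ meets $S$.

Since $|B|=2gq$, Lemma 5 shows that a witness exists exactly for Yes-instances. We have $n=rN/\kappa+O(\log M)$, and $r/\kappa\to1$ as $r$ grows. The conclusion follows as in Theorem 4. ∎

We end with two simple bounds for fixed $k$. The first uses split-and-list, as in [13]. It shows that the XP algorithm of [17], which tries all $O(n^k)$ groups, examines the right number of them.

**Proposition 1.** *Under the Max-SAT hypothesis, for every fixed $k\ge3$ and $\varepsilon>0$, neither Verify-OA nor Verify-UOA with unrestricted lists is solvable in time $n^{k-\varepsilon}\ell^{O(1)}$.*

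*Proof.* Split the variables evenly into $k$ groups. Let $V_i$ have one agent for each assignment of group $i$. Create $\tau+1$ layers with all arcs from $V_i$ to $V_{i+1}$, cyclically. Their cycle sets of size at most $k$ are the sets with one agent from each $V_i$.

For each clause, create a layer consisting of a transitive tournament on all agents, together with all arcs to and from the agents that satisfy the clause. A set of at least two agents is a cycle set there exactly when it contains such an agent.

With $\alpha=\tau+1$, witnesses correspond to solutions. We have $n=O(2^{N/k})$, and the construction takes time $O^*(2^{2N/k})$. So the assumed algorithm would solve Max-SAT in time $O^*(2^{(1-\varepsilon/k)N}+2^{2N/k})$. ∎

The second open question of [17] asks for XP algorithms with respect to $k$, $k+\ell$ and $k+d$. As printed, it names Verify-UOA, for which that paper provides them. The case missing from its classification is Verify-SOA. There the answer is negative unless P = NP.

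**Proposition 2.** *Verify-SOA is coNP-hard for $k=\ell=2$, $\alpha=1$ and $d=3$.*

*Proof.* It is NP-complete to decide whether two given vertices $s,t$ of a digraph lie on a common cycle [6]. For each vertex $v$ with out-neighbors $w_1,\dots,w_e$, replace its outgoing arcs by a path $v\to v_1\to\dots\to v_e$ on new vertices, and the arcs $v_i\to w_i$. This preserves the answer and gives out-degree at most two. Use the result as the first layer. Let the second layer have only the arcs $s\to t$ and $t\to s$. The only possible witness is $\{s,t\}$, and it is a witness exactly when the common cycle exists. ∎

## 6 Conclusion and Future Research

Under the Max-SAT hypothesis, the base 2 of Steindl and Zehavi is optimal for all three problems. For Verify-OA and Verify-UOA with lists of length at most $d\ge3$, it drops to exactly $\gamma_d$. For $d=3$, the optimality of this base is equivalent to the hypothesis. Two questions remain open.

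1. Is $\gamma_d=\varphi_{d-1}$ for all $d$? We know the exact value only for $d=3$. For $d=4$, Theorem 1 gives $1.839<\gamma_4\le1.875$.
2. Does the equivalence with Max-SAT extend to longer lists, or to Verify-SOA? In these cases we have proved only the hardness direction.

## References

1. R. Bellman. Dynamic programming treatment of the travelling salesman problem. *J. ACM* 9(1), 1962.
2. A. Björklund, T. Husfeldt, P. Kaski, M. Koivisto. The traveling salesman problem in bounded degree graphs. *ACM Trans. Algorithms* 8(2), 2012.
3. R. Bredereck, C. Komusiewicz, S. Kratsch, H. Molter, R. Niedermeier, M. Sorge. Assessing the computational complexity of multi-layer subgraph detection. arXiv:1604.07724.
4. L. M. Brégman. Some properties of nonnegative matrices and their permanents. *Soviet Math. Dokl.* 14, 1973.
5. M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, M. Wahlström. On problems as hard as CNF-SAT. *ACM Trans. Algorithms* 12(3), 2016.
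6. S. Fortune, J. Hopcroft, J. Wyllie. The directed subgraph homeomorphism problem. *Theoret. Comput. Sci.* 10(2), 1980.
7. M. C. Golumbic, Y. Perl. Generalized Fibonacci maximum path graphs. *Discrete Math.* 28(3), 1979.
8. H. Gruber. Digraph complexity measures and applications in formal language theory. arXiv:1111.5357.
9. M. Held, R. M. Karp. A dynamic programming approach to sequencing problems. *J. SIAM* 10(1), 1962.
10. T. Koana, S. Kumabe, J. Nederlof. Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers. arXiv:2612.05927.
11. MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch. ETH is dead, long live SH. arXiv:2611.02650.
12. H. Molter. Running-time lower bounds under FPT ≠ W[1]. arXiv:2611.26080.
13. M. Pătraşcu, R. Williams. On the possibility of faster SAT algorithms. *SODA*, 2010.
14. Y. Perl. Digraphs with maximum number of paths and cycles. *Networks* 17(3), 1987.
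15. T. Sakai, K. Seto, S. Tamaki. Solving sparse instances of Max SAT via width reduction and greedy restriction. *Theory Comput. Syst.* 57(2), 2015.
16. R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form. *J. Algorithms* 54(1), 2005.
17. B. Steindl, M. Zehavi. Verification of multi-layered assignment problems. arXiv:2105.10434.
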